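# The Exact Price of Action-Conditional Guarantees in Risk-Averse Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent attaches to each decision a utility certificate that may fail with probability at most $\alpha$. Zhu, Kiyani, Pappas and Hassani (2026) require this bound conditionally on every action, and observe a small loss of utility in experiments. We determine the worst-case loss exactly, for every $\alpha\le 1/4$. (i) On any action space, action-conditional policies retain a fraction $(1+\sqrt\alpha)/2$ of the marginal optimum, and this constant is sharp. (ii) Reaching it requires deliberately harmful decisions. We find the entire trade-off between retained utility and critical errors. With critical errors held to the marginal level $\alpha$, the sharp fraction is $2\sqrt\alpha-\alpha$. For the max-min rule on prediction sets it is $\alpha$. (iii) The same trade-off is attainable from data when calibration points far outnumber actions. When actions far outnumber calibration points, a second exact curve takes over, with maximum $(1+\alpha)/2$. We attain it with a procedure that is valid in finite samples on arbitrary action spaces, including continuous ones.

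## 1 Introduction

Suppose a hospital uses a predictive model to choose treatments and gives each patient a lower bound on the benefit. An auditor who finds these bounds correct for 95% of patients may still worry that the errors all occur in surgery, and so may demand 95% for each treatment separately. The hospital can comply by promising less to its surgical patients. It can also comply by operating on more people and promising them nothing. We ask how much the stricter audit must cost, and how much of that cost can be avoided only in the second way.

Let $(X,Y)\sim\mathcal D$ be a feature and a label. After seeing $X$, an agent chooses an action $A$ and a certificate $\nu$ for the utility $u(A,Y)$. Kiyani et al. (2025) maximize $\mathbb E\nu$ under *marginal safety*,
$$\mathbb P(u(A,Y)<\nu)\le\alpha. \tag{1}$$
They prove that a max-min rule applied to a prediction set attains the optimum. Zhu et al. (2026) strengthen the constraint to *action-conditional safety*,
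$$\mathbb P(u(A,Y)<\nu\mid A)\le\alpha\quad\text{almost surely}. \tag{2}$$
They pass from policies to prediction sets, and then to a quantile reparameterization. Each step yields feasible solutions for the preceding problem. They give no bound on the value lost in either step, or in passing from (1) to (2), and they leave continuous action spaces open. We settle the three losses and give an optimal finite-sample procedure for general action spaces.

**For decision policies.** We compute the fraction of the marginal optimum that survives (2) as a function of the permitted rate of critical errors (Theorem 3.1). The guarantee holds for every action space, and two actions with two labels show that it is sharp. As $\alpha\to0$, guaranteeing any fixed positive fraction requires harming a fixed positive fraction of the population.

**For prediction sets.** Acting through a set can retain only a fraction $\alpha$ of the best action-conditional value. The quantile reparameterization can in turn retain only a fraction $\alpha$ of the value of the best sets (Theorem 2.1). Both constants are exact.

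**For finite samples.** We convert any marginally safe policy into one that satisfies (2) exactly, on any action space. With $n$ calibration points it retains a fraction $(1+\alpha)/2-O(1/(\alpha n))$ of the value. No procedure improves on the leading constant when $|\mathcal A|\gg n$, whereas the population constant is attainable when $|\mathcal A|\ll n$ (Theorems 4.1–4.3).

### 1.1 Related Work

**Risk-averse decisions from prediction sets.** The equivalence of sets and policies in Kiyani et al. (2025) has been extended to counterfactual outcomes (Zheng and Jin, 2026) and to several reliability levels (Farzaneh and Simeone, 2026). Wang and Dobriban (2026) study expected loss. These works do not condition on the action. The closest work is Zhu et al. (2026), who note that the equivalence need not hold under (2) and explain informally why. To our knowledge, none of the constants above was previously known.

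**Conditional guarantees.** Mondrian calibration handles fixed disjoint groups (Vovk et al., 2005). Aldirawi and Guo (2026) show that deterministic rules using only a group's own data need about $1/\alpha$ points in that group. Our Theorem 4.1 applies even when no action is observed twice, because the agent controls group membership. Buying conditional validity by sometimes returning a vacuous answer appears in Barber et al. (2021). Our finite-sample lower bound uses the familiar device of randomly drawn deterministic labels; see Barber (2020) and Lee and Barber (2021) for related arguments.

**Diluting an error rate.** It is well known that a ratio of errors can be improved by enlarging its denominator. Finner and Roters (2001) make this point for the false discovery rate, and similar pooling drives Bayesian persuasion (Kamenica and Gentzkow, 2011). Our contribution is to determine exactly how much such dilution is worth under (2).

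## 2 Action-Conditional Decision Making with a Critical Error Budget

Throughout, $0<\alpha\le1/4$. The spaces $\mathcal X,\mathcal Y,\mathcal A$ are standard Borel, and $u:\mathcal A\times\mathcal Y\to[0,1]$ is measurable. A *policy* $\pi$ maps $X$, possibly at random, to $(A,\nu)\in\mathcal A\times[0,1]$. Capping certificates at the top of the utility scale follows Kiyani et al. (2025); without a cap the objective is unbounded. The event $u(A,Y)<\nu$ is a *miss*.

We assume that some *fallback* action $a_0$ attains $v_0=\max_a\inf_yu(a,y)$, and define
$$\operatorname{val}(\pi)=\mathbb E\nu,\qquad \operatorname{crit}(\pi)=\mathbb P(u(A,Y)<v_0).$$
A *critical error* is thus an outcome worse than the agent could have guaranteed with no information. This is our formal version of a metric in the experiments of Zhu et al. (2026).

Let $V_{\rm marg}$ be the supremum of $\operatorname{val}(\pi)$ under (1). Call $\pi$ a *base policy* if it satisfies (1) and $\operatorname{crit}(\pi)\le\alpha$. Restricting to base policies does not change $V_{\rm marg}$. Indeed, replacing $(A,\nu)$ by $(a_0,v_0)$ whenever $\nu<v_0$ adds no misses and loses no value, and afterwards every critical error is a miss.

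For a budget $\eta\in[\alpha,1]$, define
$$\boxed{V_{\rm AC}(\eta)=\sup\{\operatorname{val}(\pi):\ \pi\text{ satisfies (2)},\ \operatorname{crit}(\pi)\le\eta\}.}$$
The case $\eta=1$ is the problem AC-DPO of Zhu et al. (2026). The case $\eta=\alpha$ keeps the protection against critical errors that the marginal problem provides at no cost.

*Remark (randomization).* If $\mathcal A,\mathcal Y$ are finite and $X$ is atomless, deterministic policies give the same values. To see this, round each certificate up to the finite set $\{u(a,y)\}\cup\{1\}$. By Dvoretzky et al. (1951), a randomized choice among finitely many options can be made deterministic while preserving the mass of each option under finitely many finite atomless measures. Apply this to the measures $\mathbb P(X\in\cdot,Y=y)$. All our examples can be made atomless by appending an independent uniform coordinate to $X$.

### 2.1 The Loss from Acting through Prediction Sets

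In this subsection $\mathcal A$ and $\mathcal Y$ are finite. A set $C$ induces the certificate $\nu_C=\max_a\min_{y\in C}u(a,y)$ and a maximizing action $a_C$, where a minimum over the empty set is $1$. The problem AC-CPO is
$$\boxed{V_{\rm set}=\sup\{\mathbb E\nu_{C(X)}:\ \mathbb P(Y\notin C(X)\mid a_{C(X)})\le\alpha\}.}$$
For the reparameterization, put
$$\theta(x,t)=\max_a\sup\{z\in[0,1]:\mathbb P(u(a,Y)\ge z\mid X=x)\ge t\},$$
and let $a(x,t)$ be a maximizing action. Section 3 of Zhu et al. (2026) studies
$$\boxed{V_{\rm quant}=\sup_{t(\cdot)\in[0,1]}\{\mathbb E\theta(X,t(X)):\ \mathbb E[t(X)\mid a(X,t(X))]\ge1-\alpha\}.}$$
In both problems we allow randomization and the most favorable tie-breaking. Our negative results therefore hold for every tie-breaking rule.

**Theorem 2.1 (Price of the two surrogates).** *Taking infima over utilities and distributions,*
$$\inf\frac{V_{\rm set}}{V_{\rm marg}}=\inf\frac{V_{\rm set}}{V_{\rm AC}(\alpha)}=\inf\frac{V_{\rm quant}}{V_{\rm set}}=\alpha.$$
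*Two actions and three labels suffice to approach each infimum.*

The proof is in Appendix A.1. In the examples the numerators tend to $\alpha$ and the denominators to $1$, so the additive gaps are also as large as possible. In particular, the sets obtained from the reparameterization need not be optimal for AC-CPO.

## 3 The Sharp Trade-off between Utility and Critical Errors

We now turn to general policies. For $\eta\in[\alpha,1]$, define
$$\boxed{\rho(\eta)=\min\left\{\frac{1+\sqrt\alpha}{2},\ \ \eta-2\alpha+2\sqrt{\alpha(1+\alpha-\eta)}\right\}.}$$

**Theorem 3.1 (Price of action-conditional safety).** *For every action space, utility, distribution and $\eta\in[\alpha,1]$,*
$$V_{\rm AC}(\eta)\ge\rho(\eta)\,V_{\rm marg}.$$
*For each $\eta$, the constant cannot be increased, even with two actions and two labels. In particular,*
$$\inf\frac{V_{\rm AC}(1)}{V_{\rm marg}}=\frac{1+\sqrt\alpha}2,\qquad \inf\frac{V_{\rm AC}(\alpha)}{V_{\rm marg}}=2\sqrt\alpha-\alpha.$$
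*For each $\eta$, the supremum of the additive loss $V_{\rm marg}-V_{\rm AC}(\eta)$ lies between $(1-\alpha)/4$ and $1/4$.*

The proof, in Appendix A.2, repairs an arbitrary base policy. It randomly pairs each action that misses too often with one that has coverage to spare. The first action is repaired by lowering some of its certificates to zero, or by adding *decoys*. A decoy is a case moved over from the second action and given certificate zero. It never misses, but it may be a critical error. The proof shows that the best use of these operations always retains the fraction $\rho(\eta)$, and that on suitable instances no policy retains more.

Since $\rho(\eta)\le\eta+2\sqrt\alpha$, guaranteeing a fraction $c$ of the marginal value requires a critical error budget of at least $c-2\sqrt\alpha$. The marginal problem needs only the budget $\alpha$.

## 4 Distribution-Free Calibration on Arbitrary Action Spaces

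Now $\mathcal D$ is unknown. We are given $n\ge2$ calibration pairs, a test feature $X_{n+1}$, and a fixed policy $\pi_0$, for instance one fitted on separate data. A *procedure* returns a possibly randomized pair $(\hat A,\hat\nu)$. It is *valid* if (2) holds at the test point for i.i.d. data from every distribution.

As in Zhu et al. (2026), probabilities average over the calibration sample. The same applies to $\operatorname{val}$ and $\operatorname{crit}$. Our procedures are valid for every $\pi_0$; only their performance bounds assume that $\pi_0$ is a base policy. Proofs are in Appendix A.3.

Put $\kappa=\alpha/(1-\alpha)$, $\omega=1/\kappa$, and
$$\boxed{\sigma(\eta)=\alpha+(1-\alpha)\min\left\{\frac12,\ \frac{\eta}{1+\alpha}\right\}.}$$

With very many actions, the miss rate of a single action cannot be estimated. However, the calibration points that miss are a sample of exactly the actions that need decoys, in the required proportions. Likewise, the other calibration points are a sample of the actions with coverage to spare. The following algorithm replays both samples.

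> **Algorithm 1 (Replay calibration).**
>
> 1. Let $f=\min\{1,2\eta/(1+\alpha)\}$. With probability $1-f$, return $a_0$ with an independent $\operatorname{Bernoulli}(\alpha)$ certificate.
> 2. Otherwise apply $\pi_0$ with independent randomness to obtain $(A_i,\nu_i)$ for $i\le n+1$. For $i\le n$, let $M_i=\mathbf 1\{u(A_i,Y_i)<\nu_i\}$. Set $L=\sum_{i\le n}M_i$ and $Z=n+\omega L+\kappa(n-L)$.
> 3. Return one of the following:
>    - $(A_{n+1},\nu_{n+1})$, with probability $n/(Z+\omega)$;
>    - $(A_i,0)$, with probability $\omega/Z$ for each $i\le n$ with $M_i=1$;
>    - $(A_i,1)$, with probability $\kappa/(Z+2\omega)$ for each $i\le n$ with $M_i=0$;
>    - $(a_0,v_0)$, with the remaining probability.

**Theorem 4.1 (Validity on any action space).** *Algorithm 1 satisfies (2) whenever the $n+1$ pairs are exchangeable. If they are i.i.d. and $\pi_0$ is a base policy, then*
$$\operatorname{crit}\le\eta,\qquad \operatorname{val}\ge\frac{n}{n+\omega}\,\sigma(\eta)\operatorname{val}(\pi_0).$$

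The next result shows that the whole curve $\sigma$ is optimal.

**Theorem 4.2 (Matching lower bound).** *Let $K>2n+1$ and $\delta=(2n+1)/K$. There are a utility with $K+1$ actions and a policy $\pi_0$ of value $1$ such that the following hold for every valid procedure and every $\eta\in[\alpha,1]$.*

*(a) There is a distribution for which $\pi_0$ is a base policy, and under which the procedure has either $\operatorname{crit}>\eta$ or $\operatorname{val}\le\sigma(\eta)+2\delta/\alpha$.*

*(b) There is a distribution $\mathcal D_0$, not depending on the procedure, with $V_{\rm set}=1$, under which the procedure has either $\operatorname{crit}>\eta$ or $\operatorname{val}\le\sigma(\eta)+2\delta/\alpha+2n^2/K$.*

Part (b) applies even to a procedure that is given $\mathcal D_0$ as its predictive model. On unrestricted action spaces, a valid procedure can therefore guarantee no more than $(1+\alpha)/2$ of the AC-CPO optimum, even when its model is exactly right.

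With few actions, the population curve is recovered.

**Theorem 4.3 (Few actions).** *If $|\mathcal A|=K$, there is a valid procedure such that, whenever $\pi_0$ is a base policy,*
$$\operatorname{crit}\le\eta,\qquad\operatorname{val}\ge\rho(\eta)\operatorname{val}(\pi_0)-\frac8\alpha\sqrt{\frac{K}{\lfloor n/2\rfloor}}.$$

Fix $\alpha$ and let $n\to\infty$. Up to a vanishing additive error, the best fraction of a base policy's value that a valid procedure can guarantee is $\rho(\eta)$ if $K/n\to0$ with $K\ge2$, and $\sigma(\eta)$ if $K/n\to\infty$. Optimality in the first case follows from Theorem 3.1, because a procedure averaged over its calibration sample is a randomized policy.

## 5 Numerical Illustrations

### 5.1 The Constants

The table evaluates the sharp retained fractions at common risk levels.

| Setting | Fraction | $\alpha=0.01$ | $\alpha=0.05$ | $\alpha=0.10$ |
|---|---|---|---|---|
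| Known distribution, $\eta=1$ | $(1+\sqrt\alpha)/2$ | 0.550 | 0.612 | 0.658 |
| Known distribution, $\eta=\alpha$ | $2\sqrt\alpha-\alpha$ | 0.190 | 0.397 | 0.532 |
| Distribution-free, many actions, $\eta=1$ | $(1+\alpha)/2$ | 0.505 | 0.525 | 0.550 |
| Distribution-free, many actions, $\eta=\alpha$ | $2\alpha/(1+\alpha)$ | 0.020 | 0.095 | 0.182 |
| Known distribution, prediction sets | $\alpha$ | 0.010 | 0.050 | 0.100 |

### 5.2 Recommender Systems

Decoys can be optimal for the recommendation utility of Zhu et al. (2026). Rescaled to $[0,1]$, recommending a film with rating $y$ yields $(y-1)/4$, and not recommending yields $1/2$.

Take $\alpha=0.05$. Suppose an identifiable 55% of users give rating 5 with probability $10/11$ and rating 1 otherwise. The remaining 45% always give rating 1. This is the instance of Appendix A.2.2 with $w=0.55$ and $g=1/2$. By inequality (5) there, a policy that satisfies (2) and recommends with probability $z$ has value at most $0.525+0.025z$.

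The value $0.55$ is attained by recommending to everyone, with certificate $1$ for the first group and $0$ for the second. Hence *every* optimal AC-DPO policy recommends the film to all users, including those certain to dislike it, and has a critical error rate of 50%. The marginal problem can be solved with a rate of at most 5%.

## 6 Conclusion and Discussion

Action-conditional safety costs less than a factor of two in certified utility, however many actions there are. In the worst case this low price depends on harmful decisions that dilute an action's miss rate. Prediction sets keep the critical error rate below $\alpha$, but their worst-case fraction is only $\alpha$. General policies give the same protection and retain $2\sqrt\alpha-\alpha$. We therefore suggest imposing an explicit critical error budget alongside (2). Algorithm 1 with a large budget shows what (2) permits, and is not intended for deployment.

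These are worst-case results, and they are consistent with small losses on particular datasets. Our finite-sample procedures are randomized and return actions and certificates directly, without prediction sets. We have not treated $\alpha>1/4$, and the optimal constant when $K/n$ has a finite positive limit remains open.

## A Technical Proofs

Condition (2) says that $\mathbb E[(\mathbf 1\{\text{miss}\}-\alpha)\mathbf 1\{A\in\mathcal B\}]\le0$ for all measurable $\mathcal B\subseteq\mathcal A$. It is therefore preserved under mixtures, and it implies (1).

### A.1 Proof of Theorem 2.1

All values are at most $1$. Using the empty set with probability $\alpha$ and $\mathcal Y$ otherwise, always with action $a_0$, shows $V_{\rm set}\ge\alpha$. Using $t=0$ with probability $\alpha$ and $t=1$ otherwise, always with action $a(X,1)$, shows $V_{\rm quant}\ge\alpha$. So all three ratios are at least $\alpha$. For the converse, fix $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1/3)$.

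**(I) Sets against policies.** Let $X$ be constant and $Y\in\{0,1\}$, with $\mathbb P(Y=0)=\beta$. There are two actions, with $u(r,y)=y$ and $u(a_0,y)=\varepsilon$.

Every set has certificate at least $\varepsilon$, so a set inducing $r$ must omit the label $0$. Its miscoverage is then at least $\beta>\alpha$. Feasible sets therefore induce $a_0$ almost surely, and $V_{\rm set}\le\alpha+\varepsilon$.

Now consider the policy that plays $r$ with probability $\alpha/\beta$ and returns $(a_0,\varepsilon)$ otherwise. When it plays $r$, it certifies $1$ with probability $\alpha/\beta$ and $0$ otherwise. It satisfies (2) and has $\operatorname{crit}=\alpha$. Thus $V_{\rm marg}\ge V_{\rm AC}(\alpha)\ge(\alpha/\beta)^2$.

**(II) Quantiles against sets.** On the labels $(0,1,2)$, let
$$u(r,\cdot)=(0,1,2\varepsilon),\qquad u(a_0,\cdot)=(\varepsilon,\varepsilon,3\varepsilon).$$
With probability $\alpha/\beta$, let $X=1$ and draw $Y$ as in (I). Otherwise let $(X,Y)=(0,2)$. The sets $C(1)=\{1\}$ and $C(0)=\{1,2\}$ both induce $r$, and their overall miscoverage is $\alpha$. Hence $V_{\rm set}\ge\alpha/\beta$.

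For either value of $x$ and any $t>1-\beta$, the unique maximizer $a(x,t)$ is $a_0$. So $r$ can be selected only where $t\le1-\beta<1-\alpha$, and a feasible $t(\cdot)$ selects it with probability zero. Where $a_0$ is selected, $\theta\le3\varepsilon$ unless $t=0$. Since $\mathbb Et(X)\ge1-\alpha$, we have $\mathbb P(t(X)=0)\le\alpha$. Hence $V_{\rm quant}\le\alpha+3\varepsilon$.

Letting $\beta\downarrow\alpha$ and $\varepsilon\downarrow0$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Write $s=\sqrt\alpha$, $h=\eta-\alpha$ and $\kappa=\alpha/(1-\alpha)$. Then
$$\rho=\rho(\eta)=\min\{(1+s)/2,\ h-\alpha+2\sqrt{\alpha(1-h)}\}.$$

#### A.2.1 Repairing a base policy

Let $(A,\nu,M)$ be any random element of $\mathcal A\times[0,1]\times\{0,1\}$. An *edit* produces $(A',\nu',M')$ by choosing one of the following operations, with probabilities depending only on $A$:

- *keep:* return $(A,\nu,M)$;
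- *raise:* return $(A,1,1)$;
- *void:* return $(a',0,0)$ for some action $a'$, possibly equal to $A$.

If $M$ is the miss indicator of a policy, then the miss indicator of the edited policy is at most $M'$. The critical error rate increases by at most $\mathbb P(A'\ne A)$. The multiplicative and additive guarantees in Theorem 3.1 therefore follow by applying the next lemma to base policies.

**Lemma A.1.** *If $\mathbb EM\le\alpha$, there is an edit with*
$$\mathbb E[M'\mid A']\le\alpha,\qquad\mathbb P(A'\ne A)\le h,\qquad\mathbb E\nu'\ge\rho\,\mathbb E\nu.$$
*When $h=0$, the edit also satisfies $\mathbb E\nu'\ge\mathbb E\nu-1/4$.*

*Proof.* **(I) Reduction to two actions.** We use the decomposition into two-point laws familiar from Skorokhod embedding. Let $\mu$ be the law of $A$, and put
$$\varphi(a)=(\mathbb E[M\mid A=a]-\alpha)_+,\qquad\psi(a)=(\alpha-\mathbb E[M\mid A=a])_+.$$
Their $\mu$-means satisfy $\bar\varphi\le\bar\psi$. If $\bar\varphi=0$, always keep.

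Otherwise, keep when $\varphi(A)=\psi(A)=0$. When $\varphi(A)>0$, draw a partner action from the law $\psi\,d\mu/\bar\psi$. When $\psi(A)>0$, draw one from $\varphi\,d\mu/\bar\varphi$. Let $\Gamma=(a,b)$ consist of $A$ and its partner, ordered so that $\varphi(a)>0$ and $\psi(b)>0$.

Given $\Gamma=(a,b)$, the action is $a$ with some probability $w\in(0,1)$ and is $b$ otherwise, where
$$\frac{w}{1-w}=\frac{\psi(b)/\bar\psi}{\varphi(a)/\bar\varphi}.$$
Thus $w\varphi(a)\le(1-w)\psi(b)$. Since $\Gamma$ is independent of $(\nu,M)$ given $A$, this says that $\mathbb E[M\mid\Gamma]\le\alpha$. All conclusions of the lemma are preserved by averaging over $\Gamma$, so we work conditionally on $\Gamma$.

Let $\beta>\alpha$ and $\gamma<\alpha$ be the means of $M$ on the actions $a$ and $b$, and let $c$ and $g$ be the corresponding means of $\nu$. Then $w\beta+(1-w)\gamma\le\alpha$. Define
$$W=w\beta/\alpha\in(w,1],\qquad D=W-w,\qquad B=wc/W.$$
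Here $D$ is the mass of decoys that would repair action $a$ without lowering any of its certificates. We will use
$$w\ge WB,\qquad D\le1-w,\qquad D\le W(1-B)\le1-B. \tag{3}$$

**(II) The edit.** Fix $d\in[0,D]$. On action $a$, keep with probability $(w+d)/W$, and otherwise void without changing the action. On action $b$, void and move to $a$ with probability $d/(1-w)$. For the cases that remain on $b$, use whichever of these two rules gives the larger mean certificate:

1. raise with probability $(\alpha-\gamma)/(1-\gamma)$, and otherwise keep;
2. raise with probability $\alpha$, and otherwise void without changing the action.

Call this larger mean $G$. Both rules give $\mathbb E[M'\mid A'=b]=\alpha$. Action $a$ now has mass $w+d$, and $\mathbb P(M'=1,A'=a)=w\beta(w+d)/W=\alpha(w+d)$. So $\mathbb E[M'\mid A']=\alpha$. The moved mass is $d$, and
$$\mathbb E\nu'=T_d(G):=(w+d)B+(1-w-d)G.$$

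**(III) A bound on the original value.** Rule 2 gives $G\ge\alpha$, and rule 1 gives $1-G\le(1-g)(1-\alpha)/(1-\gamma)$. Also,
$$(1-w)(1-\gamma)\ge1-w-\alpha+\alpha W=(1-\alpha)(1-w+\kappa D).$$
It follows that $(1-w)(1-g)\ge(1-G)(1-w+\kappa D)$. Therefore
$$\mathbb E\nu=WB+(1-w)g\le U(G):=WB+(1-w)G-\kappa D(1-G).$$
For $d=0$, this gives $\mathbb E\nu-\mathbb E\nu'\le DB\le B(1-B)\le1/4$, which is the additive claim.

**(IV) Comparison.** Choose $d=0$ if $G\ge B$, and $d=\min\{h,D\}$ otherwise. It remains to show $T_d(G)\ge\rho U(G)$. Both $T_d$ and $U$ are affine functions, and we first compare them at the argument $B$.

The identity $B(1-s)^2-(1-B)(B-\alpha)=(B-s)^2$, together with (3), gives
$$U(B)=B+\frac{D(B-\alpha)}{1-\alpha}\le B+\frac{(1-B)(B-\alpha)_+}{1-\alpha}\le B+\frac{B(1-s)^2}{1-s^2}=\frac{2B}{1+s}.$$
Hence, for every $d$,
$$T_d(B)=B\ge\rho U(B). \tag{4}$$

Suppose $G\ge B$. The slope of $T_0-\rho U$ is
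$$1-w-\rho(1-w+\kappa D)\ge(1-w)\left(1-\frac{\rho}{1-\alpha}\right)\ge0,$$
because $s\le1/2$ implies $\rho\le(1+s)/2\le1-s^2$. The claim follows from (4).

Suppose $\alpha\le G<B$. By (4), it suffices to compare the two functions at the argument $\alpha$, where
$$T_d(\alpha)=\alpha+(w+d)(B-\alpha),\qquad U(\alpha)=\alpha+W(B-\alpha).$$
These are equal if $d=D$. If $d=h$, then $w+h\ge W(B+h)$ by (3), so it suffices to prove
$$\alpha+W(B+h)(B-\alpha)\ge\rho\,[\alpha+W(B-\alpha)].$$
Both sides are affine in $W\in[0,1]$. At $W=0$ the inequality holds since $\rho\le1$. At $W=1$, the arithmetic–geometric mean inequality gives
$$\frac{\alpha+(B+h)(B-\alpha)}{B}=h-\alpha+B+\frac{\alpha(1-h)}B\ge h-\alpha+2\sqrt{\alpha(1-h)}\ge\rho.\qquad∎$$

#### A.2.2 Sharpness

Fix $w\in(\alpha,1)$ and $g\in(0,1)$. Take $\mathcal X=\mathcal Y=\{0,1\}$ and two actions, with $u(r,y)=y$ and $u(a_0,y)=g$. Let
$$\mathbb P(X=1)=w,\qquad\mathbb P(Y=0\mid X=1)=\alpha/w,\qquad\mathbb P(Y=0\mid X=0)=1.$$
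The policy returning $(r,1)$ at $X=1$ and $(a_0,g)$ at $X=0$ satisfies (1). Hence $V_{\rm marg}\ge w+(1-w)g$.

Consider any policy satisfying (2), and put $z=\mathbb P(A=r)$. At either feature, a positive certificate for $r$ misses with probability at least $\alpha/w$. Therefore $\mathbb P(A=r,\nu>0)\le wz$. On $a_0$, any certificate above $g$ misses, so the mean certificate there is at most $G=g+\alpha(1-g)$. Consequently,
$$\operatorname{val}\le G+z(w-G),\qquad\operatorname{crit}=\mathbb P(A=r,Y=0)\ge z-(w-\alpha). \tag{5}$$

For the first branch of $\rho$, take $w=s$ and $g=s/(1+s)$. Then $G=w$, so $V_{\rm AC}(\eta)\le s$, while $V_{\rm marg}\ge2s/(1+s)$. The ratio is at most $(1+s)/2$.

The second branch equals $1$ at $\eta=1$, so assume $\eta<1$. Take $w=\sqrt{\alpha(1-h)}\in(\alpha,1)$ and let $g\downarrow0$, so that $G\downarrow\alpha<w$. By (5), the budget forces $z\le w+h$. The limiting ratio is therefore at most
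$$\frac{\alpha+(w+h)(w-\alpha)}w=h-\alpha+2\sqrt{\alpha(1-h)}.$$

Finally, take $g=1/2$ and $w=(1+\alpha)/2$. Again $G=w$, so the additive loss is at least $(1-w)g=(1-\alpha)/4$. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 4.1

The output of step 1 satisfies (2), has value $\alpha$, and makes no critical errors. We analyze steps 2–3 and then mix. The first three kinds of output in step 3 have total probability at most $1$, by the definition of $Z$.

**(I) Validity.** Define $M_{n+1}$ in the same way as $M_i$. Fix a measurable $\mathcal B\subseteq\mathcal A$. For $j\in\{0,1\}$, put
$$p_j=\mathbb E\left[\frac n{Z+\omega}\mathbf 1\{A_{n+1}\in\mathcal B,\ M_{n+1}=j\}\right],$$
and let $r_j$ be the probability of replaying an index $i\le n$ with $A_i\in\mathcal B$ and $M_i=j$.

Let $Z^{(i)}$ be the value of $Z$ after exchanging the indices $i$ and $n+1$. Then $|Z^{(i)}-Z|\le\omega$. By exchangeability,
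$$r_1=\sum_{i\le n}\mathbb E\left[\frac{\omega}{Z^{(i)}}\mathbf 1\{A_{n+1}\in\mathcal B,M_{n+1}=1\}\right]\ge\omega p_1,$$
$$r_0=\sum_{i\le n}\mathbb E\left[\frac{\kappa}{Z^{(i)}+2\omega}\mathbf 1\{A_{n+1}\in\mathcal B,M_{n+1}=0\}\right]\le\kappa p_0.$$
Neither a zero certificate nor the output $(a_0,v_0)$ can miss. Since $\alpha\omega=1-\alpha$ and $(1-\alpha)\kappa=\alpha$,
$$\mathbb E[(\mathbf 1\{\text{miss}\}-\alpha)\mathbf 1\{\hat A\in\mathcal B\}]\le(1-\alpha)(p_1+r_0)-\alpha(p_0+r_1)\le0.$$

**(II) Performance.** Let $V=\operatorname{val}(\pi_0)$. Now $L$ is independent of the test point, and $\mathbb EL\le\alpha n$. The function $Z(\ell)=n+\omega\ell+\kappa(n-\ell)$ is affine and increasing, with $Z(\alpha n)=2n$. For $c\ge0$, both $1/(Z(\ell)+c)$ and $(n-\ell)/(Z(\ell)+c)$ are convex and decreasing on $[0,n]$. By Jensen's inequality, steps 2–3 have value at least
$$\frac{nV}{2n+\omega}+\frac{\alpha n}{2n+2\omega}\ge\frac n{n+\omega}\cdot\frac{V+\alpha}2.$$
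Counting every replay as a critical error, their critical error rate is at most
$$\mathbb E\frac{\alpha n+Z-n}{Z}=1-(1-\alpha)n\,\mathbb E\frac1Z\le\frac{1+\alpha}2.$$
After mixing with step 1, $\operatorname{crit}\le f(1+\alpha)/2\le\eta$. Since $V\le1$, the value is at least
$$\frac n{n+\omega}\left[f\frac{1+\alpha}2+(1-f)\alpha\right]V=\frac n{n+\omega}\,\sigma(\eta)V.\qquad∎$$

#### A.3.2 Proof of Theorem 4.2

Let $X$ be uniform on $[K]=\{1,\dots,K\}$, and let $\mathcal A=\mathcal Y=\{0,\dots,K\}$. Set $u(0,y)=\delta$, and $u(a,y)=\mathbf 1\{a=y\}$ for $a\ge1$. Then $v_0=\delta$. The policy $\pi_0$ returns $(X,1)$.

For $S\subseteq[K]$ of size $k=\lfloor\alpha K\rfloor$, let $\mathcal D_S$ have $Y=0$ when $X\in S$ and $Y=X$ otherwise. Then $\pi_0$ is a base policy for $\mathcal D_S$. Draw $S$ uniformly. In steps (I)–(III), all probabilities also average over $S$, and $(X,Y)$ denotes the test pair.

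**(I) The sample says little about the test point.** Suppose the sample contains $n'$ distinct features, of which $k'$ lie in $S$. Each unseen feature belongs to $S$ with posterior probability $(k-k')/(K-n')$. This differs from $\alpha$ by at most $(n+1)/(K-n')$. Hence
$$\mathbb E\big|\mathbb P(X\in S\mid\text{sample},X)-\alpha\big|\le\frac nK+\frac{n+1}K=\delta. \tag{6}$$
For any function $\zeta\in[-1,1]$ of the sample, $X$ and the procedure's randomness, it follows that
$$\big|\mathbb E[\zeta\mathbf 1\{X\in S\}]-\alpha\mathbb E\zeta\big|\le\delta. \tag{7}$$

**(II) Two bounds on the value.** Put $p=\mathbb P(\hat A=X)$, $O=\{\hat A\notin\{0,X\}\}$ and $q=\mathbb P(O)$. We always have $\hat\nu\le\mathbf 1\{\text{miss}\}+u(\hat A,Y)$. Marginal safety and (7) therefore give
$$\operatorname{val}\le\alpha+\delta+\mathbb P(\hat A=X\notin S)\le\alpha+(1-\alpha)p+2\delta.$$

For the second bound, let $\xi=\mathbf 1\{\hat\nu>0\}-\alpha$ and $d=\mathbb P(O,\hat\nu=0)$. Actions in $S$ always have utility zero. Validity under each $\mathcal D_S$ thus gives $\mathbb E[\xi\mathbf 1\{\hat A\in S\}]\le0$. The part of this expectation on $O$ is at least $-\alpha d$, so $\mathbb E[\xi\mathbf 1\{\hat A=X\in S\}]\le\alpha d$. By (7),
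$$\mathbb E[\xi\mathbf 1\{\hat A=X\}]\le d+\delta/\alpha.$$
Also $\mathbb E[\xi\mathbf 1_O]=(1-\alpha)q-d$. By validity, the mean certificate on action $0$ is at most $\alpha+\delta$. Hence
$$\operatorname{val}\le\alpha+\delta+\mathbb E[\xi\mathbf 1\{\hat A\ne0\}]\le\alpha+(1-\alpha)q+\delta+\delta/\alpha.$$
Together, the two bounds give
$$\operatorname{val}\le\alpha+(1-\alpha)\min\{p,q\}+\delta+\delta/\alpha. \tag{8}$$

**(III) Part (a).** We may suppose that $\operatorname{crit}\le\eta$ under every $\mathcal D_S$. By (7),
$$\eta\ge q+\mathbb P(\hat A=X\in S)\ge q+\alpha p-\delta.$$
Since $p+q\le1$, we obtain $\min\{p,q\}\le\min\{1/2,(\eta+\delta)/(1+\alpha)\}$. By (8), the average value is at most $\sigma(\eta)+2\delta+\delta/\alpha\le\sigma(\eta)+2\delta/\alpha$. Some $S$ has value no larger than the average.

**(IV) Part (b).** Under $\mathcal D_0$, let $Y=0$ with probability $\alpha$, independently of $X$, and let $Y=X$ otherwise. The sets $C(x)=\{x\}$ show that $V_{\rm set}=1$.

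Couple the calibration samples under $\mathcal D_0$ and under the mixture over $S$, one observation at a time. By (6) with $i$ in place of $n$, they first disagree at observation $i+1$ with probability at most $(2i+1)/K$. Summing over $i<n$, the two laws of the procedure's input are within total variation distance $n^2/K$.

Each of $\operatorname{val}$, $p$ and $q$ therefore changes by at most $n^2/K$, and (8) holds under $\mathcal D_0$ with an additional term $2n^2/K$. Under $\mathcal D_0$ we have $\operatorname{crit}=q+\alpha p$. If this is at most $\eta$, then $\min\{p,q\}\le\min\{1/2,\eta/(1+\alpha)\}$, and the claim follows. ∎

#### A.3.3 Proof of Theorem 4.3

Put $N=\lfloor n/2\rfloor$, $\epsilon=\sqrt{K/N}$ and $h=\eta-\alpha$. We use two disjoint samples of size $N$. In the performance bounds, $\pi_0$ is a base policy of value $V$.

**(I) Learning an edit.** For $\pi_0$, define
$$w_a=\mathbb P(A=a),\qquad m_a=\mathbb P(A=a,\text{miss}),\qquad c_a=\mathbb E[\nu\mathbf 1\{A=a\}].$$
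Let $\hat w,\hat m,\hat c$ be their empirical versions on the first sample. Each has expected $\ell_1$ error at most $\sum_a\sqrt{w_a/N}\le\epsilon$. If $\sum_a\hat m_a>\alpha$, scale $\hat m$ down to have sum $\alpha$; call the resulting vector $\tilde m$ in either case. Since $\sum_am_a\le\alpha$, we have $\mathbb E\|\tilde m-m\|_1\le2\epsilon$.

Apply Lemma A.1 to a triple with statistics $(\hat w,\tilde m,\hat c)$, and extend the edit to unseen actions by keeping. Let $k_a$ and $j_a$ be its probabilities of keeping and raising on action $a$. Let $t_{ab}$ be its probability of outputting action $b$ from $a$. The edited value, the moved mass, and an upper bound on $\mathbb P(A'=a,\text{miss})-\alpha\mathbb P(A'=a)$ are, respectively,
$$\sum_a(k_ac_a+j_aw_a),\qquad\sum_a(1-t_{aa})w_a,\qquad\Delta_a=k_am_a+j_aw_a-\alpha\sum_bt_{ba}w_b.$$
At the estimated statistics, these are at least $\rho(\eta)\sum_a\hat c_a$, at most $h$, and at most $0$. At the true statistics, the expected value is therefore at least $\rho(\eta)V-2\epsilon$, the expected moved mass is at most $h+\epsilon$, and
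$$\mathbb E\sum_a(\Delta_a)_+\le\mathbb E\|\tilde m-m\|_1+(1+\alpha)\mathbb E\|\hat w-w\|_1\le4\epsilon.$$

**(II) Exact calibration.** We now use a randomized form of Mondrian calibration. Condition on the edit, and apply the edited policy to the second sample and the test point. Let $N_a$ and $L_a$ count the uses and misses of action $a$ in the second sample. If the test action is $a$, keep its certificate with probability $\min\{1,\alpha(N_a+1)/(L_a+1)\}$, and otherwise set it to zero.

Let $N_a^+$ and $L_a^+$ be the counts including the test point. Given these counts and the test action $a$, the uncorrected certificate misses with probability $L_a^+/N_a^+$. If it misses, it is kept with probability at most $\alpha N_a^+/L_a^+$. This proves (2), with no assumption on $\pi_0$.

By exchangeability, the probability of setting the certificate to zero is at most
$$\sum_a\mathbb E\left[\frac{N_a^+}{N+1}\left(1-\frac{\alpha N_a^+}{L_a^++1}\right)_+\right]\le\frac1\alpha\sum_a\mathbb E\frac{(L_a^++1-\alpha N_a^+)_+}{N+1}.$$
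Given the edit, $(L_a^+-\alpha N_a^+)/(N+1)$ has mean at most $\Delta_a$ and variance at most $\mathbb P(A'=a)/(N+1)$. After averaging over the first sample, the right side is thus at most $(4\epsilon+\epsilon+\epsilon^2)/\alpha$.

**(III) Meeting the budget.** So far $\operatorname{crit}\le\alpha+h+\epsilon=\eta+\epsilon$. Replace the output by $(a_0,v_0)$ with probability $\epsilon/(\eta+\epsilon)$. This preserves (2), gives $\operatorname{crit}\le\eta$, and costs at most $\epsilon/\alpha$ in value.

If $\epsilon\le1$, the total loss relative to $\rho(\eta)V$ is at most $2\epsilon+6\epsilon/\alpha+\epsilon/\alpha\le8\epsilon/\alpha$. If $\epsilon>1$, the claimed lower bound on the value is negative and holds trivially. ∎
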